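# Value-Policy Iterations with a Vanishing Toll

Claude

*Autonomous unpublished manuscript*

Raman and Joshi [11] prove superlinear convergence of Value-Policy Iterations (VPI) for problems with finitely many states and compact control sets. Their stochastic shortest path result (Corollary 3.28) assumes that a proper optimal policy exists. It also assumes that improper policies have infinite cost, that proper policies terminate at a uniform rate, that no greedy policy is spurious, and that the parameter $\rho$ is small.

We keep the first hypothesis and remove the other four. This requires modifying the algorithm: each transition is charged a small toll, which is tied to the Bellman residual. We work with continuous data, assume that there is a proper policy and a vector $J\le TJ$, and optimize over proper policies.

- If the optimum is attained, tolled VPI converges superlinearly from every proper policy and for every $\rho\in(0,1)$. Eventually each round costs two Bellman sweeps and one matrix factorization (Theorem 2.3). Without the toll, superlinear convergence can fail (Propositions 3.1 and 3.2).
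- For subanalytic data, attainment is also necessary for tolled VPI to be superlinear (Theorem 2.7). For such data, an extrapolated variant reaches accuracy $\delta$ with $O(\log\log(1/\delta))$ sweeps and evaluations even without attainment. The constant is not uniform (Theorem 2.9).
- With neither attainment nor subanalyticity, no deterministic method based on greedy-control queries is superlinear on all problems (Theorem 3.3).

The view of policy iteration as Newton's method is developed in [10] and [7]. The closest rate result is that of Bokanowski, Maroso and Zidani [3], who obtain superlinear convergence for compact control sets when every policy matrix has a nonnegative inverse. The recent superlinear method of [13] concerns discounted problems. In our setting the optimal cost may be a nonisolated root of the Bellman residual, with singular generalized Jacobians.

The toll is due to Bertsekas and Yu [2], who prove that policy iteration converges as the toll decreases to zero. Tying a regularization parameter to the residual is familiar from Levenberg–Marquardt methods [12]. We are not aware of an earlier superlinear rate under the hypotheses used here.

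## 1 Stochastic Shortest Path

### 1.1 Notation

The states are $S=\{1,\dots,n\}$, and each control set $U(i)$ is a nonempty compact metric space. The costs $g(i,\cdot)$ and probabilities $p_{ij}(\cdot)\ge0$ are continuous. The row $p_i(u)=(p_{ij}(u))_j$ sums to at most one, and the missing mass is the probability of termination. A discounted problem is included by replacing $p_{ij}$ with $\alpha p_{ij}$.

Vector inequalities and infima are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. For a stationary policy $\mu$, with cost vector $g_\mu$ and transition matrix $P_\mu$, put

$$T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad r(J)=J-TJ.$$

The operator $T$ is monotone and nonexpansive, and one application of it is a *sweep*. A policy $\mu$ is *greedy* for $J$ if $T_\mu J=TJ$. It is *proper* if $P_\mu^l\to0$. In that case $(I-P_\mu)^{-1}=\sum_l P_\mu^l\ge0$, and its cost and expected termination time are

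$$J_\mu=(I-P_\mu)^{-1}g_\mu,\qquad N_\mu=(I-P_\mu)^{-1}\mathbf 1.$$

In particular, $\|(I-P_\mu)^{-1}\|=\|N_\mu\|$.

Two assumptions hold throughout:

1. Some policy is proper.
2. Some vector $\underline J$ satisfies $\underline J\le T\underline J$.

The second excludes cycles of negative cost but allows cycles of zero cost. It holds under the assumptions of [1], which are those used in [11]. It also holds for nonnegative costs, and for maximizing the probability of reaching a target.

For a toll $\epsilon\ge0$, define

$$F_\epsilon J=TJ+\epsilon\mathbf 1,\qquad v(\epsilon)=\inf_{\mu\text{ proper}}(J_\mu+\epsilon N_\mu),\qquad \theta^*=v(0).$$

Thus $\theta^*$ is the optimal cost over proper policies. Under the assumptions of [1] it is the usual optimal cost.

**Definition 1.1 (Attainment).** The optimum is *attained* if $J_{\mu^*}=\theta^*$ for some proper policy $\mu^*$.

The next facts are essentially those of [2]. We prove them in the form needed here.

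**Proposition 1.2 (Properties of the Tolled Operator)**

(a) If $\epsilon\ge0$ and $x\le F_\epsilon x$, then $x\le v(\epsilon)$.

(b) If $\epsilon>0$ and $y\ge F_\epsilon y$, then every policy $\nu$ greedy for $y$ is proper, and
$$v(\epsilon)\le J_\nu+\epsilon N_\nu\le F_\epsilon y\le y.$$

(c) For $\epsilon>0$, the unique fixed point of $F_\epsilon$ is $v(\epsilon)$. If $y\ge F_\epsilon y$, then $F_\epsilon^m y$ decreases to $v(\epsilon)$.

(d) The function $v$ is finite, nondecreasing, concave, and continuous at $0$. Moreover, $T\theta^*=\theta^*$.

*Proof.* (a) For every proper $\mu$ we have $(I-P_\mu)x\le g_\mu+\epsilon\mathbf 1$. Multiply by $(I-P_\mu)^{-1}$. Taking $x=\underline J$ also shows that $v$ is finite.

(b) The vector $w=y-\underline J$ satisfies $w\ge P_\nu w+\epsilon\mathbf 1$. Hence, for all $m$,
$$\epsilon\sum_{l<m}P_\nu^l\mathbf 1\le w-P_\nu^m w\le2\|w\|\mathbf 1,$$
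so $\nu$ is proper. The inequality $(I-P_\nu)y\ge g_\nu+\epsilon\mathbf 1$ now gives $J_\nu+\epsilon N_\nu\le y$. Apply the monotone map $x\mapsto T_\nu x+\epsilon\mathbf 1$. It fixes the left side and sends $y$ to $F_\epsilon y$.

(c) The iterates decrease, and by (b) they are bounded below. Their limit is a fixed point, and every fixed point equals $v(\epsilon)$ by (a) and (b). A suitable $y$ exists: take $J_\mu+\epsilon N_\mu$ for any proper $\mu$.

(d) Each component of $v$ is an infimum of nondecreasing affine functions. Interchanging infima gives $\inf_{\epsilon>0}v(\epsilon)=\theta^*$. Finally, let $\epsilon\to0$ in $v(\epsilon)=F_\epsilon v(\epsilon)$. □

> **Remark 1.3.** Suppose that a proper policy $\mu^*$ satisfies $TJ_{\mu^*}=J_{\mu^*}$. Then both assumptions hold, and (a) gives $J_{\mu^*}=\theta^*$. The converse follows from (d). So our assumptions, together with attainment, say exactly that the cost of some proper policy solves Bellman's equation.

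### 1.2 Algorithm

Write $\theta_k=J_{\mu^k}$ and $N_k=N_{\mu^k}$. *Tolled VPI* consists of the following steps.

1. **Initialization:** Pick $\rho\in(0,1)$ and a proper policy $\mu^0$. Compute $\theta_0$ and $N_0$, and set $\epsilon_0=\|r(\theta_0)\|$ and $k=0$.
2. **Toll Update:** If $r(\theta_k)=0$, stop. Otherwise set
$$\epsilon_{k+1}=\min\{\rho\epsilon_k,\ \|r(\theta_k)\|\},\qquad z_k=\theta_k+\epsilon_{k+1}N_k.$$
3. **Value Iteration:** With $F=F_{\epsilon_{k+1}}$, find the least $m_k\ge1$ such that
$$\|F^{m_k}z_k-F^{m_k-1}z_k\|<\rho\epsilon_k.$$
Let $\mu^{k+1}$ be any policy greedy for $y_k=F^{m_k-1}z_k$.
4. **Policy Evaluation:** Compute $\theta_{k+1}$ and $N_{k+1}$ from the matrix $I-P_{\mu^{k+1}}$. Increase $k$ and go to step 2.

If the algorithm stops, then $\theta_k=\theta^*$ by Remark 1.3. We call round $k$ *scheduled* if $\epsilon_{k+1}=\rho\epsilon_k$, and *residual* otherwise. Round $0$ is scheduled.

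### 1.3 Convergence Bounds

Let $e_k=\|\theta_k-\theta^*\|$.

**Lemma 1.4 (Round Estimates)**

Every $m_k$ is finite and every $\mu^k$ is proper. In each round, $\epsilon_{k+1}\le e_k$ and

$$\theta^*+\epsilon_{k+1}N_{k+1}\le\theta_{k+1}+\epsilon_{k+1}N_{k+1}\le F_{\epsilon_{k+1}}y_k\le y_k\le z_k.\tag{1}$$

In addition,

$$y_k\le v(2\epsilon_{k+1})\ \text{ in a scheduled round},\qquad \theta_k\le v(\epsilon_{k+1})\ \text{ in a residual round}.\tag{2}$$

If the algorithm does not stop, then $e_k\to0$.

*Proof.* Suppose that $\mu^k$ is proper. Then
$$z_k=T_{\mu^k}z_k+\epsilon_{k+1}\mathbf 1\ge F_{\epsilon_{k+1}}z_k.$$
By Proposition 1.2(c), $m_k$ is finite and $F_{\epsilon_{k+1}}y_k\le y_k\le z_k$. Part (b) then gives the properness of $\mu^{k+1}$ and (1). Since $\theta^*\le T\theta_k\le\theta_k$, we have $\epsilon_{k+1}\le\|r(\theta_k)\|\le e_k$.

The test in step 3 gives
$$r(y_k)\le(\epsilon_{k+1}+\rho\epsilon_k)\mathbf 1\le2\rho\epsilon_k\mathbf 1,$$
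so $y_k\le v(2\rho\epsilon_k)$ by part (a). In a residual round $r(\theta_k)\le\epsilon_{k+1}\mathbf 1$, and part (a) applies to $\theta_k$. This proves (2). Finally,
$$\theta^*\le\theta_{k+1}\le v(2\rho^{k+1}\epsilon_0)\to\theta^*.\qquad\square$$

## 2 Improved Rates of Convergence

### 2.1 Greedy Controls and Semismoothness

For $x\in\mathbb R^n$, define the excess cost of a control and its distance from the controls greedy for $x$:

$$a_x(i,u)=g(i,u)+p_i(u)\cdot x-Tx(i)\ge0,$$
$$d_x(i,u)=\min\{\|p_i(u)-p_i(u')\|_1:\ a_x(i,u')=0\}\le2.$$

Also define the nondecreasing function

$$\omega_x(t)=\max\{d_x(i,u):\ i\in S,\ u\in U(i),\ a_x(i,u)\le2t\}.$$

The following lemma is a form of the semismoothness argument of [3]. It applies to all greedy policies, spurious or not.

**Lemma 2.1 (Greedy Excess)**

We have $\omega_x(t)\to0$ as $t\to0$. If $\nu$ is greedy for $y$ and $t=\|y-x\|$, then for every $i$,

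$$0\le(T_\nu x-Tx)(i)=a_x(i,\nu(i))\le t\,d_x(i,\nu(i))\le t\,\omega_x(t).$$

*Proof.* Suppose that $a_x(i,u_l)\to0$. Every limit point $u$ of $(u_l)$ has $a_x(i,u)=0$, so compactness gives $d_x(i,u_l)\to0$. This proves the first claim.

Let $u=\nu(i)$, and let $u'$ attain the minimum defining $d_x(i,u)$. Since $u$ is at least as good as $u'$ at $y$,
$$a_x(i,u)\le(p_i(u')-p_i(u))\cdot(y-x)\le t\,d_x(i,u)\le2t.$$
The last bound implies $d_x(i,u)\le\omega_x(t)$. □

For proper $\nu$ and $\epsilon\ge0$, the equation $v(\epsilon)=F_\epsilon v(\epsilon)$ gives

$$J_\nu+\epsilon N_\nu-v(\epsilon)=(I-P_\nu)^{-1}\big(T_\nu v(\epsilon)-Tv(\epsilon)\big).\tag{3}$$

Superlinear convergence therefore follows from a bound on the termination times $N_k$. If no improper policy is greedy for $\theta^*$, compactness supplies this bound without any toll. That is the classical case. Otherwise, policies greedy near $\theta^*$ can have arbitrarily long termination times.

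### 2.2 Attained Optima

Let $\mu^*$ attain the optimum, and put

$$P^*=P_{\mu^*},\qquad N^*=N_{\mu^*},\qquad H=\|N^*\|,\qquad A=H(H+2).$$

The algorithm uses none of these quantities. The key step is that this single policy controls the termination time of every policy the algorithm selects.

**Lemma 2.2 (Termination Lemma)**

In every round $k\ge0$,

$$N_{k+1}\le(H+1)N^*,\qquad \|y_k-\theta^*\|\le A\epsilon_{k+1}.$$

In a residual round, also $\|z_k-\theta^*\|\le A\epsilon_{k+1}$.

*Proof.* By definition, $v(s)\le\theta^*+sN^*$ for all $s\ge0$. We use induction on $k$ and write $\epsilon=\epsilon_{k+1}$.

In a scheduled round, (1) and (2) give
$$\epsilon N_{k+1}\le y_k-\theta^*\le2\epsilon N^*.$$
Both claims follow because $H\ge1$. This covers $k=0$.

In a residual round $k\ge1$, so (2) and the induction hypothesis give
$$0\le y_k-\theta^*\le z_k-\theta^*\le\epsilon(N^*+N_k)\le\epsilon(H+2)N^*.$$
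This proves the two norm bounds. Next, by (1) and monotonicity,
$$\epsilon N_{k+1}\le F_\epsilon z_k-\theta^*\le\epsilon\mathbf 1+P^*(z_k-\theta^*).$$
Using $P^*N^*=N^*-\mathbf 1$ and $N^*\le H\mathbf 1$, we conclude that
$$N_{k+1}\le\mathbf 1+(H+2)(N^*-\mathbf 1)=(H+1)N^*+\big(N^*-(H+1)\mathbf 1\big)\le(H+1)N^*.\qquad\square$$

**Theorem 2.3 (Superlinear Convergence under Attainment)**

Suppose that the cost of some proper policy solves Bellman's equation. Run tolled VPI with any $\rho\in(0,1)$, any proper initial policy, and any choice among greedy policies. Then, in every round,

$$e_{k+1}\le A^2\,\omega_{\theta^*}(Ae_k)\,e_k.$$

Either the algorithm stops at $\theta^*$, or the following hold:

(a) $\theta_k\to\theta^*$ and $\|\theta_{k+1}-\theta^*\|=o(\|\theta_k-\theta^*\|)$.

(b) $m_k=1$ for all large $k$.

(c) If $a_{\theta^*}\ge c\,d_{\theta^*}^{\,\beta}$ for some $c>0$ and $\beta>1$, then $e_{k+1}=O(e_k^{\beta/(\beta-1)})$. For $\beta=2$, convergence is quadratic.

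*Proof.* Apply (3) with toll $0$ and $\nu=\mu^{k+1}$. Lemmas 2.1 and 2.2 give

$$e_{k+1}\le A\,\|T_{\mu^{k+1}}\theta^*-\theta^*\|\le A^2\,\omega_{\theta^*}(A\epsilon_{k+1})\,\epsilon_{k+1}.\tag{4}$$

Since $\epsilon_{k+1}\le e_k$ and $e_k\to0$, the stated inequality and (a) follow.

Inequality (4) also gives $e_k=o(\epsilon_k)$. For large $k$ we therefore have $\|r(\theta_k)\|\le e_k<\rho\epsilon_k$, so round $k$ is residual. Moreover, $\theta^*\le F_{\epsilon_{k+1}}z_k\le z_k$. Hence, for large $k$,
$$\|F_{\epsilon_{k+1}}z_k-z_k\|\le\|z_k-\theta^*\|\le Ae_k<\rho\epsilon_k.$$
This proves (b).

For (c), let $a=a_{\theta^*}(i,\mu^{k+1}(i))$. Lemmas 2.1 and 2.2 give $a\le Ae_k(a/c)^{1/\beta}$, so $a=O(e_k^{\beta/(\beta-1)})$. Substitute this in the first inequality of (4). □

> **Remark 2.4.** Newton methods for nonisolated roots, such as [6] and [12], assume a local error bound of the form $\operatorname{dist}(x,r^{-1}(0))=O(\|r(x)\|)$. Attainment does not imply this. Take two states, each of which may terminate for free or stay in place for free. State 1 may also pay $u^2$, with $u\in[0,1]$, to move to state 2 with probability $u$ and otherwise stay. Then $\theta^*=0$ is attained, and the roots are the vectors with $x_1\le x_2\le0$. For small $t>0$, the point $(0,-t)$ has residual $t^2/4$ and distance $t/2$ from the roots.

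> **Remark 2.5.** Conjecture 3.23 of [11] states that $r$ is strongly semismooth, which would give a quadratic rate without the growth condition in (c). The conjecture is false. Take one state, with $U=\{0\}\cup\{2^{-j}:j\ge1\}$, $g=u^4/4$ and $p_{11}=\frac12-u$. Every control is greedy on an interval, and $\theta^*=0$. At $x=2^{-3j}$ the function $r$ is differentiable and $xr'(x)-r(x)=x^{4/3}/4$, which is not $O(x^2)$.

### 2.3 Unattained Optima

We call the data *subanalytic* if each $U(i)$ is a compact subanalytic subset of a Euclidean space and the graphs of $g(i,\cdot)$ and $p_{ij}(\cdot)$ are subanalytic. This includes continuous semialgebraic data, and real-analytic data on closed balls or simplices.

We use the following standard facts. For proofs, see [4] and [5].

**Proposition 2.6 (Globally Subanalytic Functions)**

(a) The globally subanalytic sets include the compact subanalytic sets and the semialgebraic sets. They are closed under first-order definitions.

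(b) If $f:(0,1)\to\mathbb R$ is bounded and globally subanalytic, then for some integer $q\ge1$ the function $f(s^q)$ agrees, for small $s>0$, with a convergent power series in $s$. In particular, if $f>0$, then $f(s)>s^l$ near $0$ for some integer $l\ge1$.

(c) If $R:(0,1)^2\to\mathbb R$ is globally subanalytic, then there are $s_1\in(0,1)$ and a globally subanalytic $\kappa:(0,s_1]\to(0,1]$ such that $R$ is continuous on $\{(s,\eta):0<s\le s_1,\ 0<\eta<\kappa(s)\}$.

Part (c) is a special case of cell decomposition. For subanalytic data, $v$ is globally subanalytic, since $v(\epsilon)$ is the unique fixed point of $F_\epsilon$ for $\epsilon>0$. So is

$$\phi(\epsilon)=\|v(\epsilon)-\theta^*\|.$$

**Theorem 2.7 (Necessity of Attainment)**

Suppose that the data are subanalytic and the optimum is not attained. Then tolled VPI never stops, and there are $a\in(0,1)$ and $c,C>0$ such that

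$$e_{k+1}\ge c\,e_k,\qquad e_k\le C\rho^{ak}\qquad(k\ge1).$$

Consequently, for subanalytic data, tolled VPI stops or converges superlinearly if and only if the optimum is attained.

*Proof.* Stopping would imply attainment. Since $N_\mu\ge\mathbf 1$, we have $\phi(\epsilon)\ge\epsilon$, and we know that $\phi(\epsilon)\to0$. By Proposition 2.6(b), there are $a\in(0,1]$ and $c_1,c_2>0$ with
$$c_1\epsilon^a\le\phi(\epsilon)\le c_2\epsilon^a\qquad(0<\epsilon\le2\epsilon_0).$$

We first show that $a<1$. Suppose that $a=1$, and let $\nu_\epsilon$ be greedy for $v(\epsilon)$. Proposition 1.2(b) gives $\|N_{\nu_\epsilon}\|\le c_2$. Along a sequence $\epsilon\to0$, we may assume that $\nu_\epsilon\to\nu$ and $N_{\nu_\epsilon}\to N\ge0$. Then $N=\mathbf 1+P_\nu N$, so $\sum_lP_\nu^l\mathbf 1\le N$ and $\nu$ is proper. Also $T_\nu\theta^*=\theta^*$ by continuity. Thus $\nu$ attains the optimum, a contradiction.

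Next let $t_k=\|y_k-\theta^*\|$ and $B=2c_2/(1-\rho^{1-a})$. We claim that $t_k\le B\epsilon_{k+1}^a$. In a scheduled round this follows from (2). In a residual round, (1) for the preceding round gives $\epsilon_k\|N_k\|\le t_{k-1}$. By (2) and induction,
$$t_k\le e_k+\epsilon_{k+1}\|N_k\|\le c_2\epsilon_{k+1}^a+\frac{\epsilon_{k+1}}{\epsilon_k}B\epsilon_k^a\le(c_2+B\rho^{1-a})\epsilon_{k+1}^a\le B\epsilon_{k+1}^a.$$

For $k\ge1$ and $s\in(0,1)$, the definition of $v$ gives $v(s\epsilon_k)\le\theta_k+s\epsilon_kN_k$. Therefore
$$c_1s^a\epsilon_k^a\le e_k+sB\epsilon_k^a.$$
Because $a<1$, we can fix $s$ so that $c_3=c_1s^a-sB>0$. Together with $e_k\le t_{k-1}$, this gives
$$c_3\epsilon_k^a\le e_k\le B\epsilon_k^a\qquad(k\ge1).$$

The upper bound in the theorem follows from $\epsilon_k\le\rho^k\epsilon_0$. In a scheduled round, $e_{k+1}\ge(c_3\rho^a/B)e_k$. In a residual round, (2) gives $e_k\le c_2\epsilon_{k+1}^a\le(c_2/c_3)e_{k+1}$. This proves the lower bound, and Theorem 2.3 completes the equivalence. □

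### 2.4 Extrapolation in the Toll

Fast convergence can be recovered by predicting $v(\epsilon)$ from its values at larger tolls. Extrapolating a fractional power series to a singular endpoint is the idea of Morgan, Sommese and Wampler [8], who use it for analytic systems. Our equation is nonsmooth, so we need an estimate for the correction step.

A *Newton step at toll $\epsilon$* replaces $y$ with $J_\nu+\epsilon N_\nu$, where $\nu$ is greedy for $y$. It is defined when $\nu$ is proper.

**Lemma 2.8 (Polynomial Basin)**

For subanalytic data there are $C,\gamma>0$ and $\bar\epsilon\in(0,1)$ with the following property. If $0<\epsilon\le\bar\epsilon$ and $t=\|y-v(\epsilon)\|\le\epsilon^C$, then every $\nu$ greedy for $y$ is proper, and

$$\|J_\nu+\epsilon N_\nu-v(\epsilon)\|\le t^{1+\gamma}.$$

*Proof.* The function
$$R(\epsilon,\eta)=\sup\{t\in[0,1]:\ \omega_{v(\epsilon)}(t)\le\eta\}$$
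is globally subanalytic, and it is positive by Lemma 2.1. By Proposition 2.6(b,c), there are $s_1\in(0,1)$ and an integer $b\ge2$ such that $R$ is continuous where $0<\epsilon\le s_1$ and $0<\eta\le\epsilon^b$. The function
$$\eta\mapsto\min\{R(\epsilon,\eta):\ \eta^{1/b}\le\epsilon\le s_1\}$$
is therefore positive and globally subanalytic. It exceeds $\eta^l$ for small $\eta$, for some integer $l\ge1$.

Set $C=bl$, and take $\epsilon$ small. If $0<t\le\epsilon^C$, then $\eta=t^{1/l}\le\epsilon^b$ and $t<R(\epsilon,\eta)$. Thus
$$t\,\omega_{v(\epsilon)}(t)\le t^{1+1/l},$$
which also holds for $t=0$.

Since $r$ is 2-Lipschitz, $r(y)\ge(\epsilon-2t)\mathbf 1\ge(\epsilon/2)\mathbf 1$. By Proposition 1.2(b), $\nu$ is proper, and for small $\epsilon$,
$$\|N_\nu\|\le2\|y-\theta^*\|/\epsilon\le1/\epsilon.$$
Now (3) and Lemma 2.1 bound the new error by $t^{1+1/l}/\epsilon$. Since $\epsilon\ge t^{1/(bl)}$ and $b\ge2$, we may take $\gamma=1/(2l)$. □

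The *extrapolated algorithm* maintains an integer $L$ and a scale $h$, initially $1$ and $1/2$. These determine

$$Q=L!,\qquad K=Q^2,\qquad s_j=jh/K\quad(1\le j\le K).$$

A vector $x_j$ is *accepted* if $\|F_\epsilon x_j-x_j\|\le h^K\epsilon$ at the toll $\epsilon=s_j^Q$.

1. **Restart:** Increase $L$ by one, then replace $h$ with $\min\{h^2,1/K\}$. For each toll $\epsilon=s_j^Q$, iterate $F_\epsilon$ from $\theta_0+\epsilon N_0$ until an accepted $x_j$ is found.
2. **Prediction:** Output a policy greedy for $x_K$. Let $Z$ be the vector polynomial of degree less than $K$ with $Z(s_j)=x_j$. Replace $h$ with $h^2$, update the nodes $s_j$, and set $x_j=Z(s_j)$.
3. **Correction:** Apply $L$ Newton steps to each $x_j$ at toll $s_j^Q$. If an improper policy occurs, or some result is not accepted, go to step 1. Otherwise go to step 2.

**Theorem 2.9 (Extrapolated Convergence Rate)**

Suppose that the data are subanalytic, whether or not the optimum is attained. Every output policy is proper. As $\delta\to0$, the algorithm outputs a policy $\nu$ with $\|J_\nu-\theta^*\|\le\delta$ after a total of $O(\log\log(1/\delta))$ sweeps and policy evaluations. The implied constant depends on the problem and the run.

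*Proof.* Each restart is finite by Proposition 1.2(c). If $x$ is accepted at toll $\epsilon$, then parts (a) and (b) of that proposition give
$$v((1-h^K)\epsilon)\le x\le v((1+h^K)\epsilon).$$
They also show that any $\nu$ greedy for $x$ is proper, with $J_\nu\le x$. Using concavity of $v$, we obtain

$$\|x-v(\epsilon)\|\le h^K\phi(\epsilon),\qquad \|J_\nu-\theta^*\|\le\phi(2\epsilon).\tag{5}$$

We show that step 3 always succeeds once $L$ is large. By Proposition 2.6(b), there are an integer $q$ and a radius $r_0\in(0,1)$ such that $v(s^q)=G(s)$ on $[0,r_0]$. Here $G$ is holomorphic near the disc $|s|\le r_0$ and bounded there by some $D$. For $L\ge q$, the function $G_L(s)=G(s^{Q/q})$ is holomorphic on the same disc with the same bound, and it equals $v(s^Q)$ on $[0,r_0]$.

Let $h\le1/K$ be the scale on entering step 2. For large $L$ we have $h\le r_0/2$. By Cauchy's estimates, the Taylor polynomial $Z_0$ of $G_L$ of degree $K-1$ is within $2D(h/r_0)^K$ of $G_L$ on $[0,h]$. On this interval, the absolute values of the Lagrange basis polynomials sum to at most
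$$\sum_{j=1}^K\frac{K^{K-1}}{(j-1)!\,(K-j)!}=\frac{(2K)^{K-1}}{(K-1)!}\le6^K.$$
Apply this to $Z-Z_0$ and use (5). For $s\in[0,h]$,
$$\|Z(s)-v(s^Q)\|\le6^K\phi(1)h^K+(6^K+1)\,2D(h/r_0)^K\le(C_1h)^K,$$
where $C_1$ is independent of $L$. For large $L$ this is at most $h^{K/2}$.

Each new toll $\epsilon$ lies in $[h^{3Q},h^{2Q}]$. For large $L$ we have $\epsilon\le\bar\epsilon$ and $Q\ge6C$, so $h^{K/2}\le\epsilon^C$. Lemma 2.8 then applies to all $L$ Newton steps. Once $(1+\gamma)^L\ge12$, the final error is at most $h^{6K}$. The final residual of $F_\epsilon$ is therefore at most
$$2h^{6K}\le h^{2K}h^{3Q}\le(h^2)^K\epsilon,$$
and the vector is accepted.

Thus there are finitely many restarts. After the last one, each pass through steps 2 and 3 uses a fixed number of sweeps and evaluations, and squares $h$. By (5), the output error is at most $\phi(2h^Q)=O(h^{1/q})$. □

> **Remark 2.10.** Theorem 2.9 is asymptotic, and its constants can be very large. The choice $Q=L!$ is made only so that the algorithm need not know $q$.

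## 3 Lower Bounds

### 3.1 VPI without a Toll

The original VPI of [11] applies $T$ directly to $\theta_k$. It takes the least $m_k\ge1$ such that $y_k=T^{m_k-1}\theta_k$ satisfies $\|r(y_k)\|<\rho\epsilon_k$. It then sets $\epsilon_{k+1}=\|r(y_k)\|$ and evaluates a policy greedy for $y_k$. As before, $\epsilon_0=\|r(\theta_0)\|$. We run it without a stopping tolerance.

In both examples below, state 1 has the following controls:

- *Go:* move to state 2 at no cost.
- *Wait* with $u\in[0,1]$: pay $u^2$, terminate with probability $u$, and otherwise stay.

For $0<x_1\le1$, the best waiting control at $x$ is $u=x_1/2$, with one-step value $f(x_1)=x_1-x_1^2/4$. A policy using this control has cost $x_1/2$ at state 1.

In both examples $\theta^*=0$ is attained and $a_{\theta^*}\ge d_{\theta^*}^2$. By Theorem 2.3, tolled VPI stops or converges quadratically on them.

**Proposition 3.1 (Small $\rho$ Does Not Suffice)**

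There is a two-state problem with attained optimum, and a proper initial policy, such that for every $\rho\in(0,1)$ the original VPI has $e_{k+1}=e_k/2>0$ for infinitely many $k$.

*Proof.* At state 2, a control $u\in[0,\frac12]$ costs $u^2$, stays with probability $\frac12-u$, and otherwise terminates. For $0<x_2\le1$ the greedy control is $x_2/2$. It gives $0<Tx(2)<x_2/2$, and its policy cost at state 2 lies in $(0,x_2^2/2]$. Start with *go* at state 1 and $u=\frac12$ at state 2, so that $\theta_0=(\frac14,\frac14)$.

Call $x\in(0,\frac14]^2$ *flat* if $x_1=x_2$, and *steep* if $x_2\le\frac23x_1$. The map $T$ sends both kinds to steep vectors. At a steep vector, *go* is strictly best, and the greedy policy has flat cost. At a flat vector, waiting is strictly best, and the greedy policy has steep cost of norm $x_1/2$. It follows that infinitely many $\theta_k$ are flat.

If $\theta_k$ is flat and $k\ge1$, then $e_k\le y_{k-1}(2)^2/2$ and $\epsilon_k\ge y_{k-1}(2)/2$. Hence
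$$\|r(\theta_k)\|\le e_k\le2\epsilon_k^2.$$
Since $\epsilon_k\to0$, this is less than $\rho\epsilon_k$ for large $k$. Then $m_k=1$ and $e_{k+1}=e_k/2$. □

The proof in [11] also asks that $m_k>n$. The next example allows such a requirement, and its convergence is exactly linear.

**Proposition 3.2 (Extra Sweeps Do Not Suffice)**

Fix $\rho\in(0,1)$ and an even integer $M\ge2$. There is a three-state problem with attained optimum, and a proper initial policy, on which the original VPI with the added requirement $m_k\ge M$ has $e_k=\lambda^k$ for some $\lambda\in(0,1)$. For $M=2$, the added requirement does not change the run.

*Proof.* Let $\eta=\min\{\rho/3,\,2^{-M-1}\}$ and $\beta=\frac12+\eta$. States 2 and 3 each have one control, of zero cost. State 2 moves to state 1 with probability $\eta$, moves to state 3 with probability $\frac12$, and otherwise terminates. State 3 moves to state 2.

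The policy that waits with $u\in(0,1]$ has cost $\theta=(u,b,b)$, where $b=2\eta u\le\frac14$. We have $T\theta=(b,b,b)$. We claim that for $0\le l<M/2$,
$$T^{2l+1}\theta=(s_l,\ s_l-d_l,\ s_l),\qquad s_l=\beta^lb,\qquad 0\le d_l\le\eta b^2/2.$$
At such a vector, $s_l^2/4\ge2^{-M}b^2>d_l$, so waiting is strictly best. The next iterate is $(f(s_l),\beta s_l,s_l-d_l)$. There *go* is best, because $\beta s_l\le\frac58s_l<f(f(s_l))$. One further sweep gives the claimed form, with
$$d_{l+1}=\eta s_l^2/4+d_l/2\le\eta b^2/2.$$
This proves the claim by induction.

A round of $M$ sweeps therefore selects the waiting control $u'=s_l/2=\lambda u$, where $l=M/2-1$ and $\lambda=\eta\beta^l$. Its final residual is
$$\max\{s_l^2/4,\ (1-\beta)s_l-d_l,\ d_l\}\in[u'/2,\,u'].$$
Start with $u=1$, so that $\epsilon_0=1-2\eta\in[\frac12,1]$. Inductively $\epsilon_k\in[\lambda^k/2,\lambda^k]$, and the test passes at sweep $M$ because $2\lambda<\rho$. Hence $e_k=\lambda^k$.

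For $M=2$, the formulas give $\epsilon_k=(1-2\eta)\lambda^k=\|r(\theta_k)\|$. The test fails at the first sweep, so the unmodified rule also selects $m_k=2$. □

### 3.2 Arbitrary Methods

A *query method* is given the cost and transition probabilities of one proper policy. It then chooses vectors $x_1,x_2,\dots$ deterministically from the information received so far. For each $x_k$ it receives the cost and transition probabilities of a greedy policy. These answers determine $Tx_k$ and allow that policy to be evaluated, so all the algorithms above are query methods. Any estimate of $\theta^*$ can be counted as an additional query.

The proof below is a resisting-oracle argument in the style of [9].

**Theorem 3.3 (No Superlinear Method in General)**

For every query method there is a one-state problem satisfying the assumptions of Section 1.1, with unattained optimum, and a valid sequence of answers, such that

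$$|x_k-\theta^*|\ge\tfrac12\,5^{-k}\qquad(k\ge1).$$

*Proof.* We construct controls $u_0,u_1,\dots$, where $u_k$ terminates with probability $b_k>0$ and has one-step cost $b_kc_k$. Its policy cost is then $c_k$. A further control $u_\infty$ is free and never terminates. The residual is
$$r(x)=\max\Big\{0,\ \sup_k b_k(x-c_k)\Big\}.$$

Start with $b_0=c_0=1$ and $I_0=[0,1]$, and give the method $u_0$. When $x_k$ is queried, let $I_k$ be the second or the fourth fifth of $I_{k-1}$, whichever is farther from $x_k$. Then $\operatorname{dist}(x_k,I_k)\ge\frac125^{-k}$. Let $c_k$ be the right endpoint of $I_k$.

Choose $b_k\in(0,2^{-k}]$ so that adding $u_k$ leaves all earlier answers greedy. To see that this is possible, take $l<k$. If $x_l$ lies to the left of $I_l$, then $b_k(x_l-c_k)<0$. If it lies to the right, its answer had residual at least $b_l(x_l-c_l)>0$, so any small $b_k$ will do. Now answer $x_k$ with a control that is greedy among $u_0,\dots,u_k,u_\infty$.

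Identify $u_k$ with $(b_k,b_kc_k)$ and $u_\infty$ with $(0,0)$. The control set is compact, the data are continuous, and $0\le T0$. Every answer is valid for this problem. The numbers $c_k$ decrease strictly to $\theta^*\in\bigcap_kI_k$. Hence the optimum is not attained, and the bound holds for every $k$. □

## References

[1] Dimitri P. Bertsekas and John N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

[2] Dimitri P. Bertsekas and Huizhen Yu. Stochastic shortest path problems under weak conditions. Report LIDS-2909, MIT, 2013, revised 2016.

[3] Olivier Bokanowski, Stefania Maroso, and Hasnaa Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47(4):3001–3026, 2009.

[4] Lou van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15(2):189–193, 1986.

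[5] Lou van den Dries and Chris Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[6] Francisco Facchinei, Andreas Fischer, and Markus Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[7] M. Gargiani, A. Zanelli, D. Liao-McPherson, T. H. Summers, and J. Lygeros. Dynamic programming through the lens of semismooth Newton-type methods. *IEEE Control Systems Letters*, 6:2996–3001, 2022.

[8] Alexander P. Morgan, Andrew J. Sommese, and Charles W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numerische Mathematik*, 63:391–409, 1992.

[9] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Martin L. Puterman and Shelby L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1):60–69, 1979.

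[11] Vishal Raman and Sunay Joshi. Value-Policy Iterations. Manuscript, May 2023.

[12] Nobuo Yamashita and Masao Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 15:239–249, 2001.

[13] Wangzhi Zhou, Yuanqiu Mo, and Wenwu Yu. A globally convergent line-search quasi-Newton method for discounted Markov decision processes. arXiv:2611.11073, 2026.
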